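# Decomposing Multilinear Polynomials Under Permutations: A View From Disjoint Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the homogeneous multilinear polynomials of degree $d$ in $n$ variables decompose into the irreducible representations $(n-k,k)$ of the symmetric group, one for each $0\le k\le\min\{d,n-d\}$. This is the theorem behind the learnability bounds for transformers of Lavie, Gur-Ari and Ringel. In any nonzero invariant subspace, we choose a nonzero element that changes sign under as many disjoint transpositions as possible. Up to scaling and relabeling, it must be one of $\min\{d,n-d\}+1$ explicit polynomials. Irreducibility and completeness both follow from this observation. The proof assumes no theorem of representation theory and counts nothing.

## 1 Introduction

Permutation symmetry constrains what a wide transformer can learn. Lavie et al. (2024) observed that, on permutation symmetric data, the kernel operator of such a network commutes with permutations of the context. Its eigenvalues are therefore degenerate, and large degeneracy forces a large sample complexity. Their main theorem determines the degeneracies by splitting the multilinear polynomials into irreducible representations (irreps).

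The decomposition is classical, and its usual proofs depend on a count. Lavie et al. locate irreps with Young symmetrizers, and then add up dimensions from the hook length formula to see that none is missing. The textbook character proof counts orbits on pairs of subsets. Both rely on general representation theory for irreducibility.

We instead start from an arbitrary invariant subspace and find a known function inside it. This note contributes:

- A lemma, proved by one extremal choice, showing that every nonzero invariant subspace contains one of a short list of explicit functions.
- A proof of the full theorem, labels included, from that lemma and a sign cancellation. It treats all degrees at once, and it proves that the labeled representations are irreducible and distinct.

## 2 Methods

This section fixes the notation, explains the idea and states the theorem. The complete proof is in Appendix A.

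### 2.1 Setting

Scalars are real or complex. Fix $n\ge1$ and $0\le d\le n$, and put $m=\min\{d,n-d\}$. Let $P_d$ be the span of the products of $d$ distinct variables among $x_1,\dots,x_n$. A permutation $\pi\in S_n$ acts on polynomials, and on functions of $n$ coordinates, by
$$(\pi f)(x_1,\dots,x_n)=f(x_{\pi(1)},\dots,x_{\pi(n)}).$$
A subspace is *invariant* if every permutation preserves it. A nonzero invariant subspace is *irreducible* if it contains no smaller nonzero invariant subspace.

For $0\le k\le n/2$, the representation labeled by the partition $(n-k,k)$ is the Specht module (Specht, 1935)
$$S^{(n-k,k)}=\operatorname{Span}\{\pi\Delta_k:\pi\in S_n\}\subseteq P_k,\qquad \Delta_k=\prod_{i=1}^k(x_{2i-1}-x_{2i}),$$
where $\Delta_0=1$. We use only this definition. Appendix B recalls why labeling by Young symmetrizers gives the same representation.

### 2.2 Theory

The idea is to make a polynomial antisymmetric one pair of variables at a time. If some transposition $\tau$ changes $f$, replace $f$ by $f-\tau f$ and set those two variables aside. The new polynomial is nonzero, changes sign under $\tau$, and lies in every invariant subspace that contained $f$. Repeat with the remaining variables.

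When the process stops, the polynomial is antisymmetric in each of $k$ pairs and symmetric in all the other variables. In $P_d$ these conditions leave only a scalar free. The number $k$ turns out to be the length of the second row of the partition.

**Theorem 1** (Lavie et al., 2024). *The space $P_d$ is the direct sum of $\min\{d+1,n-d+1\}$ pairwise non-isomorphic irreps of $S_n$, namely*
$$P_d\cong\bigoplus_{k=0}^{\min\{d,n-d\}}S^{(n-k,k)}.$$

### 2.3 Example: Quadratics in Four Variables

Take $n=4$ and $d=2$. The process can stop in three ways.

| Start | Swaps used | End | Irrep generated by the end |
|---|---|---|---|
| $\sum_{i<j}x_ix_j$ | none | $\sum_{i<j}x_ix_j$ | $(4)$ |
| $x_1(x_2+x_3+x_4)$ | $(1\,2)$ | $(x_1-x_2)(x_3+x_4)$ | $(3,1)$ |
| $x_1x_3$ | $(1\,2),\ (3\,4)$ | $(x_1-x_2)(x_3-x_4)$ | $(2,2)$ |

Every nonzero starting polynomial leads to one of these three, up to scaling and relabeling.

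## 3 Results for Learnability

The dimensions of the irreps are now a consequence of the theorem. For $1\le k\le n/2$, comparing $P_k$ with $P_{k-1}$ gives
$$\dim S^{(n-k,k)}=\binom nk-\binom n{k-1}=\frac{n!\,(n-2k+1)}{k!\,(n-k+1)!},$$
which is $\Theta(n^k)$ for fixed $k$. This is the expression that Lavie et al. obtain from hook lengths.

Their scaling law then follows by their own argument. Suppose a positive semidefinite kernel operator has trace $O(1)$, and the eigenspace of an eigenvalue $\lambda$ contains a copy of $S^{(n-k,k)}$. Then $\lambda\dim S^{(n-k,k)}$ is at most the trace, so $\lambda=O(n^{-k})$. With $N$ samples and fixed noise variance $\sigma^2>0$, the learnability $\lambda/(\lambda+\sigma^2/N)$ reaches $1/2$ only if $N=\Omega(n^k)$.

## 4 Discussion

The saving comes from using one lemma twice. Applied inside a proposed summand, it shows that the summand is irreducible. Applied to the orthogonal complement of all the summands, it shows that nothing is missing. The only background needed is the linear algebra of inner product spaces.

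The theorem, the generating functions and the operation $f\mapsto f-\tau f$ are all known. Our contribution is to derive the theorem by maximizing the number of swaps within an arbitrary invariant subspace. We know of no earlier proof arranged this way, although the subject has a long history.

### 4.1 Related Works

*Proofs through representation theory.* Theorem 1 is the two-row case of Young's rule (James, 1978; Sagan, 2001), so citing that rule assumes the result. The shortest earlier argument we know uses characters (James & Liebeck, 2001, Ch. 29). Counting orbits shows that the characters of $P_j$ and $P_k$ have inner product $j+1$ for $j\le k\le n/2$, and hence that successive differences are irreducible. That argument is brief once complete reducibility, the orthogonality relations and the orbit counting lemma are available. A further step must then match its characters with the Specht modules. Appendix A needs none of these theorems and includes the matching.

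*Elementary proofs on the slice.* The harmonic decomposition of functions on $d$-subsets goes back at least to Delsarte (1978). Filmus (2016) constructs an explicit orthogonal basis, and Fu et al. (2026, Lemma 5.5) give a recent self-contained proof of the orthogonal decomposition. The closest work to ours is Filmus & Mossel (2019, §3), which also uses the differences $f-\tau f$. They obtain the orthogonal decomposition through three inductions and a Gaussian moment computation (their Theorem 3.6, Lemma 3.7 and Theorem 3.10). Those statements do not address irreducibility.

*Sources of the ingredients.* Products of disjoint differences appear in design theory (Graham et al., 1980). Up to sign and relabeling, our functions $\delta_k$ are the Johnson graph eigenfunctions studied by Vorob'ev et al. (2018), who also iterate differences over disjoint pairs. Kretschmer (2021) uses such iteration to find products of differences in symmetric ideals. Antisymmetrizing a vector to reach a known generator is the idea of James's submodule theorem (James, 1978, §4). There the shape is fixed in advance, whereas in Lemma A.3 the subspace selects it. The cancellation in Lemma A.4 is standard, and Lavie et al. use it too.

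## A Proof of the Decomposition

**Definition A.1** (Slice). Let $X$ be the set of points of $\{0,1\}^n$ with exactly $d$ ones. On $X$, the monomials of $P_d$ are exactly the indicator functions of the points. Restriction therefore identifies $P_d$ with the space $V$ of all functions on $X$, compatibly with the action of $S_n$.

Permutations preserve the inner product $\langle f,g\rangle=\sum_{x\in X}f(x)\overline{g(x)}$, so orthogonal complements of invariant subspaces are invariant. We call $f$ *odd* under a transposition $\tau$ if $\tau f=-f$, and we write $\tau_i=(2i-1\ \ 2i)$.

**Definition A.2** (Summands). For $0\le k\le m$, let $\delta_k$ be the restriction of $\Delta_k$ to $X$, and let $W_k=\operatorname{Span}\{\pi\delta_k:\pi\in S_n\}$. This invariant subspace is nonzero, since $\delta_k$ equals $1$ at the point
$$a_k=(\underbrace{1,0,\dots,1,0}_{k\text{ pairs}},\underbrace{1,\dots,1}_{d-k},\underbrace{0,\dots,0}_{n-d-k})\in X.$$

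**Lemma A.3.** *Every nonzero invariant subspace $W\subseteq V$ contains $W_k$ for some $0\le k\le m$.*

*Proof.* Choose a nonzero $f\in W$ that is odd under as many disjoint transpositions as possible, say $k\ge0$ of them. Replacing $f$ by a suitable $\pi f$, we may take them to be $\tau_1,\dots,\tau_k$. If $\tau$ swaps two indices greater than $2k$, then $f-\tau f\in W$ is odd under each of $\tau_1,\dots,\tau_k,\tau$, so it is zero by maximality. Thus $f$ is
$$\text{odd under }\tau_1,\dots,\tau_k\text{ and symmetric in the last }n-2k\text{ coordinates.}\tag{$*$}$$

A function satisfying $(*)$ vanishes wherever $x_{2i-1}=x_{2i}$ for some $i\le k$. Since $f\ne0$, the set $X$ has other points. Each of these has a one and a zero in each of the $k$ pairs, so $k\le m$. Each can also be moved to $a_k$ by swapping within pairs and sorting the last $n-2k$ coordinates. A function satisfying $(*)$ is therefore determined by its value at $a_k$.

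Since $\delta_k$ satisfies $(*)$ too, we get $f=f(a_k)\,\delta_k$. Hence $\delta_k\in W$, and so $W_k\subseteq W$. $\square$

**Lemma A.4.** *If $0\le k<l\le m$, then $W_k\perp W_l$.*

*Proof.* A monomial $M$ of degree $k$ misses at least one of the $l$ pairs $\{x_{2i-1},x_{2i}\}$, so it is fixed by some $\tau_i$ with $i\le l$. Then
$$\langle M,\delta_l\rangle=\langle\tau_iM,\tau_i\delta_l\rangle=-\langle M,\delta_l\rangle,$$
so $\langle M,\delta_l\rangle=0$. Every element of $W_k$ is a combination of such monomials restricted to $X$. The invariant subspace $W_k^\perp$ thus contains $\delta_l$, and with it $W_l$. $\square$

**Theorem 1** (restated). *$P_d\cong\bigoplus_{k=0}^mS^{(n-k,k)}$, and the summands are irreducible and pairwise non-isomorphic.*

*Proof.* By Lemma A.4, the sum $W_0+\dots+W_m$ is direct. Its orthogonal complement is invariant and contains no $W_k$, so it is zero by Lemma A.3. A nonzero invariant subspace of $W_k$ contains some $W_l$ by the same lemma, and directness forces $l=k$. Hence
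$$P_d\cong V=W_0\oplus\dots\oplus W_m,\qquad\text{with every }W_k\text{ irreducible.}$$

To identify the summands, note that restriction to $X$ maps $S^{(n-k,k)}$ onto $W_k$ and commutes with $S_n$. In the case $d=k$ this map is injective by Definition A.1, which shows that $S^{(n-k,k)}$ is irreducible for every $k\le n/2$. For general $d$, its kernel is a proper invariant subspace of $S^{(n-k,k)}$, and is therefore zero. So $W_k\cong S^{(n-k,k)}$.

Finally, let $k<l\le m$. The polynomial $\Delta_l\in S^{(n-l,l)}$ is odd under all of $\tau_1,\dots,\tau_l$. No nonzero polynomial in $S^{(n-k,k)}$ has this property, because each of its monomials is fixed by one of these transpositions. The two representations are therefore not isomorphic. $\square$

## B Agreement With the Young Symmetrizer Labels

This appendix is a standard comparison of conventions and is not used in Appendix A. Let $A$ be the group algebra of $S_n$. Given a tableau, let $\hat R$ be the sum of its row group $R$, and let $\hat C$ be the signed sum of its column group. In the Young symmetrizer convention, the shape of the tableau labels the left ideal $A\hat C\hat R$.

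Take the tableau of shape $(n-k,k)$ whose $i$th column has $2i-1$ above $2i$ for $i\le k$. Then $\hat C=\prod_{i\le k}(1-\tau_i)$, and $R$ is the stabilizer of $M=x_2x_4\cdots x_{2k}$.

The map $u\mapsto uM$ sends each coset sum $\pi\hat R$ to $|R|\,\pi M$. It therefore carries a basis of $A\hat R$ to a basis of $P_k$, and is an isomorphism of representations. It sends $\hat C\hat R$ to $|R|\,\hat CM=(-1)^k|R|\,\Delta_k$. Hence $A\hat C\hat R\cong A\Delta_k=S^{(n-k,k)}$.
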